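# On Rankings That Are Nearly NDCG Optimal for Every Discount

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one ranking can be nearly Bayes optimal for all versions of Normalized Discounted Cumulative Gain (NDCG) at once. Without normalization the answer is yes, since sorting by expected gain is optimal for every discount. With it, we show that the best factor attainable on lists of $m$ documents is $\Theta(m^{1/5})$. The lower bound needs only binary labels and two discounts. The upper bound holds for arbitrary gains and all discounts, and rests on a new normalizer for choosing the top document. We then show that randomizing the ranking changes the best factor to $2^{\Theta(\sqrt{\log m})}$. For the standard discount at all cutoffs, with relevance grades up to $\Gamma$, the best factor is asymptotic to $\log_2\min(\Gamma,\log_2 m)$. Finally, we attain the deterministic guarantees with convex surrogates and give their excess risk transforms.

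## 1 Introduction

In learning to rank, each query comes with a list of documents, and a proposed order is scored against their relevance labels. The usual score is NDCG [9]. It adds up the gains of the documents, discounts each by its position, and divides by the largest sum that any order could achieve. The discount is a modeling choice, and results are commonly reported at several cutoffs.

Ravikumar, Tewari and Yang [13] treated a general discount. They observed that the denominator of NDCG is a norm of the gain vector, and that the Bayes optimal ranking sorts the expected gains after division by this norm. The norm depends on the discount, so the optimal ranking does too. Their experiments train with three such norms and evaluate at ten cutoffs. This suggests the question studied here: *if the label distribution is known but the discount is not, how close to optimal can one ranking be?*

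Subsequent work on consistency asks which surrogates suit a given measure [2, 3, 12]. Wang et al. [14] study how the discount affects the ability of NDCG to distinguish rankers. Jeunen et al. [8] show that normalization can reverse a comparison made by unnormalized DCG. Pu et al. [11] relate the optimal rankings of different measures for independently drawn documents with binary labels, where one order is optimal at every cutoff. We know of no earlier bound for our question.

The closest mathematics concerns simultaneous approximation of norms. Goel and Meyerson [6] reduce it to the top-$k$ norms. Chakrabarty and Swamy [4] approximate all ordered norms by polynomially many. Gupta, Moondra and Singh [7] bound the number of solutions needed to serve every ordered norm. These results measure a cost vector that does not depend on the norm. In our problem the vector changes with the norm, and a ranking can also merge several competing solutions. We indicate below where we borrow from this work.

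Our first result determines the best factor over all discounts up to a constant: it is $\Theta(m^{1/5})$. Our next results determine what is gained by randomizing, by keeping several rankings, and by restricting attention to the standard cutoffs. In the last case the factor is bounded independently of $m$ when the number of grades is fixed. All the lower bounds apply to arbitrary rankings, however they are learned. We end with surrogates that are trained once, without knowledge of the discount, and attain the deterministic upper bounds. Proofs not given in the text are in the supplementary material.

## 2 Preliminaries

Let $m\ge2$ be the number of documents. Logarithms are to base 2. A ranking is a permutation $\pi$ of $[m]$, with $\pi(i)$ the position of document $i$. For $x\in\mathbb R_+^m$, let $x_1^*\ge\dots\ge x_m^*$ be its sorted entries. We write $x(S)=\sum_{i\in S}x_i$ and $\|x\|_{(k)}=\sum_{j\le k}x_j^*$. Vectors are padded with zeros beyond index $m$, and inequalities between vectors hold entrywise.

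**Definition 1.** A *discount* is a vector $w$ with $1=w_1\ge\dots\ge w_m\ge0$. Its DCG and its DCG norm are
$$D_w(\pi,x)=\sum_i w_{\pi(i)}x_i,\qquad \|x\|_w=\max_\pi D_w(\pi,x)=\sum_j w_jx_j^* .$$

In the notation of [13], $w_j=F(1)/F(j)$. We allow ties and zeros so as to include cutoffs. By continuity, this does not change any guarantee that holds for all discounts.

Put $W(k)=\sum_{j\le k}w_j$ and $c_k=w_k-w_{k+1}$. Then $\sum_kc_k=1$ and $\sum_kc_k\min(k,n)=W(n)$. Summation by parts gives
$$\|x\|_w=\sum_kc_k\|x\|_{(k)}=\sum_kW(k)(x_k^*-x_{k+1}^*),\qquad D_w(\pi,x)=\sum_kc_k\,x(\pi^{-1}[k]).\tag{1}$$

Relevance labels $r$ enter through the gain vector $g=G(r)\ge0$, which we assume is nonzero. NDCG is invariant under scaling $g$, so **we always rescale to $\|g\|_\infty=1$**. In particular $\|g\|_w\ge1$. Let $\eta$ be the conditional distribution of $g$ given the query. The expected NDCG and its optimum are
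$$V_w(\pi;\eta)=\mathbb E_{g\sim\eta}\frac{D_w(\pi,g)}{\|g\|_w},\qquad V_w^\star(\eta)=\max_\pi V_w(\pi;\eta).$$
We omit $\eta$ when it is clear. Ratios of these quantities do not depend on the total mass of $\eta$, so our examples use unnormalized weights.

Linearity gives the following form of Lemma 4 of [13].

**Lemma 1.** *Let $u^w=\mathbb E[g/\|g\|_w]$. Then $V_w(\pi)=D_w(\pi,u^w)$ and $V_w^\star=\|u^w\|_w$.*

## 3 Simultaneous NDCG Optimality

### 3.1 Optimal Rankings Depend on the Discount

Let $g=(1,0,0)$ with probability $0.4$ and $g=(0,1,1)$ otherwise. For NDCG@1 we have $u^w=(0.4,0.6,0.6)$. For standard NDCG@2 we have $u^w\approx(0.4,0.368,0.368)$. Document 1 must be first for NDCG@2 and must not be first for NDCG@1. We therefore need an approximate notion.

**Definition 2.** A ranking $\pi$ is *$\rho$-optimal* for a family of discounts if $V_w^\star\le\rho V_w(\pi)$ for every $w$ in the family. Let $\rho_m$ be the least $\rho$ such that every $\eta$ has a ranking that is $\rho$-optimal for all discounts.

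**Theorem 2.** *For $m\ge3$,*
$$\tfrac13\big\lfloor(m-2)^{1/5}\big\rfloor\ \le\ \rho_m\ \le\ 2500\,\big\lceil m^{1/5}\big\rceil .$$
*The lower bound holds already for binary labels and two discounts.*

We have not tried to optimize the constants.

### 3.2 Why the Fifth Root?

*Proof of the lower bound.* Let $R=\lfloor(m-2)^{1/5}\rfloor$. Single out documents $a$ and $b$, and call the rest the pool. With weight 1, only $a$ is relevant. With weight $R$, the relevant documents are $b$ and a uniformly random set of $R^3$ pool documents. A given pool document lies in this set with probability at most $R^{-2}$.

For $w=(1,0,\dots,0)$ we have $u_a^w=1$ and $u^w_b=R$, and pool entries are at most $1/R$. A ranking that does not start with $b$ loses a factor of at least $R$.

Now let $w$ consist of a 1, then $R^3$ entries equal to $1/R$, then zeros. The large relevant set has norm $1+R^2$. So $u_a^w=1$, $u_b^w\le1/R$, and pool entries are at most $R^{-3}$. The optimum is at least 1, while a ranking that starts with $b$ has value at most
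$$\frac1R+\frac1R+R^3\cdot\frac1R\cdot\frac1{R^3}=\frac3R .\qquad\square$$

The last term measures relevant pool documents retrieved by chance. Keeping it small is what requires $R^5$ documents. The next section shows that this effect limits every example.

## 4 A Ranking for All Discounts

Throughout this section $R=\lceil m^{1/5}\rceil$. The construction has three ingredients.

The first is a small family of normalizers that approximates all DCG norms. It is a coarse version of the rounding in [4], counted by the corridor argument for Lipschitz functions [10].

**Lemma 3.** *For each integer $n\ge2$ there are $2^{n-2}$ explicit functions $N_l$ with the following property. For every discount $w$ there are $l$ and $t\in(0,1]$ such that, for all $g$,*
$$t\|g\|_w\le N_l(g)\le m^{1/n}\,t\|g\|_w .$$
*Hence $v^l=\mathbb E[g/N_l(g)]$ satisfies $tv^l\le u^w\le m^{1/n}tv^l$, and sorting by $v^l$ is $m^{1/n}$-optimal for $w$.*

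With $n=2$ this gives only $\rho_m\le\sqrt m$. With $n=5$ it gives eight rankings, one of which is $R$-optimal for any given $w$. Interleaving them can fail when $w$ drops sharply in its first few positions, because then the choice of the top document is decisive.

The second ingredient makes that choice. Define
$$H(g)=\sqrt{\max\big(1,\ \|g\|_{(R^3)}/R\big)}\ \in[1,R].$$

**Lemma 4.** *For every discount $w$ and all gain vectors $g,g'$,*
$$\frac{H(g')}{\|g'\|_w}\le R\,\frac{H(g)}{\|g\|_w}\left(1+W(R)+\frac{W(m)\|g\|_1}{m}\right).$$

*Proof.* Let $h_k=\|g\|_{(k)}$ and $p=\max(R,h_{R^3})$, and define $h_k'$ and $p'$ likewise from $g'$. Note that $h_k\le k$, that $h_k$ is nondecreasing, and that $h_k/k$ is nonincreasing. Put
$$Q=R\,\frac{H(g)}{H(g')}=R\sqrt{p/p'}\ge1,\qquad M_k=\max(R,\ h_k',\ kh_k/m).$$

If $k\le R^3$, then $h_k\le p$ and $M_k\ge kp'/R^3$. Hence
$$h_k/M_k\le p/R\qquad\text{and}\qquad h_k/M_k\le R^3/p'.$$
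If $k\ge R^3$, then $h_k\le kp/R^3$ and $M_k\ge p'$. Hence
$$h_k/M_k\le kp/(R^3p')\qquad\text{and}\qquad h_k/M_k\le m/k\le R^5/k.$$
In each case the two bounds multiply to $Q^2$, so $h_k\le QM_k$. Since also $h_k\le Qk$,
$$h_k\le Q\big(\min(k,R)+h_k'+k\|g\|_1/m\big).$$
Multiplying by $c_k$ and summing gives
$$\|g\|_w\le Q\big(W(R)+\|g'\|_w+W(m)\|g\|_1/m\big).$$
The claim follows because $\|g'\|_w\ge1$. $\square$

The last term in Lemma 4 is the expected DCG of a uniformly random ranking. Thus, when $W(R)$ is bounded, $H$ misjudges a gain vector by more than $O(R)$ only if chance retrieval makes up the difference.

The third ingredient secures this chance value deterministically, by the standard rounding of a vertex of a linear program.

**Lemma 5.** *Let $2^l\le m$ and $y^0,\dots,y^l\in\mathbb R_+^m$. There is a set $S_l$ of at most $2^{l+1}$ documents with $y^i(S_l)\ge2^l\|y^i\|_1/m$ for all $0\le i\le l$.*

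*Proof.* Minimize $\sum_jx_j$ over $x\in[0,1]^m$ subject to $\langle y^i,x\rangle\ge2^l\|y^i\|_1/m$ for $0\le i\le l$. The constant vector $2^l/m$ is feasible. An optimal vertex therefore has at most $2^l$ entries equal to 1, and it has at most $l+1\le 2^l$ fractional entries. Let $S_l$ be its support. $\square$

Take $N_1,\dots,N_8$ from Lemma 3 with $n=5$. We use the statistics
$$z=\mathbb E\frac{g}{H(g)},\qquad v^l=\mathbb E\frac{g}{N_l(g)},\qquad y^i=\mathbb E\frac{g\,\mathbf 1\{\|g\|_1\ge m/2^i\}}{\|g\|_1H(g)},\tag{2}$$
for $l\in[8]$ and $0\le i\le\lfloor\log m\rfloor$.

**Definition 3.** The *merged ranking* of nonnegative vectors $(z,v^l,y^i)$ is obtained by filling numbered slots as follows.

- Slot 1 holds a document maximizing $z$.
- Slot $16(j-1)+2l$ holds the $j$th document in decreasing order of $v^l$.
- Slots $3,5,7,\dots$ hold the elements of $S_0,S_1,\dots,S_{\lfloor\log m\rfloor}$ from Lemma 5, in that order.

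The slots are then read in order, skipping empty slots and repeated documents.

This ranking is computable in polynomial time. The next theorem allows estimation error. Its case $\varepsilon=0$ completes the proof of Theorem 2.

**Theorem 6.** *Let $\pi$ be the merged ranking of nonnegative vectors that are entrywise within $\varepsilon$ of (2). Then, for every discount $w$,*
$$V_w^\star\le2500\,R\,\big(V_w(\pi)+2m\varepsilon\big).$$

## 5 Better Factors under Weaker Requirements

### 5.1 Random Rankings and Several Rankings

Let $\bar\rho_m$ be the analogue of $\rho_m$ in which $\pi$ is random and its value is $\mathbb E_\pi V_w(\pi)$. Let $\rho_{m,K}$ be the analogue in which $K$ rankings are chosen in advance and each discount uses the best of them.

**Theorem 7.** *As $m\to\infty$,*
$$2^{(1-o(1))\sqrt{\log m}}\le\bar\rho_m\le2^{2\sqrt{\log m}} .$$
*For each $K$ there is $b_K>0$ such that, for all large $m$,*
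$$b_K\,m^{1/(n_K+2)}\le\rho_{m,K}\le m^{1/(\lfloor\log K\rfloor+2)},$$
*where $n_K=\log K+O(\log\log K)$ is the least $n\ge1$ with $2^n>K(n+1)^3$.*

So randomization removes the polynomial loss but does not reach a polylogarithmic one. We do not know the exact constant in the exponent of $\bar\rho_m$. The lower bounds adapt the incomparable norm profiles of [7]. The additional step is to realize them in a label distribution for which merging rankings is of no use.

### 5.2 The Standard Discount at All Cutoffs

Standard NDCG@$k$ uses $G(r)=2^r-1$ and $w_j=\mathbf 1\{j\le k\}/\log(1+j)$. For grades in $\{0,\dots,\Gamma\}$, let $\rho^{\rm cut}_{m,\Gamma}$ be the least $\rho$ such that every $\eta$ has a ranking that is $\rho$-optimal for all $k\in[m]$.

**Theorem 8.** *Let $\lambda=\min(\Gamma,\log m)$. Then $\rho^{\rm cut}_{m,\Gamma}=O(1+\log\lambda)$, and*
$$\rho^{\rm cut}_{m,\Gamma}=(1+o(1))\log\lambda\qquad\text{as }\lambda\to\infty .$$
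*The same holds for random rankings. It also holds for arbitrary real gains, with $\lambda=\log m$.*

With binary labels, an unknown cutoff thus costs a constant factor, whereas an unknown discount costs $\Theta(m^{1/5})$.

## 6 Excess Risk Transforms

We now let the query $X$ be random, with conditional gain distribution $\eta_X$. For a bounded feature map $\Psi$, consider the convex surrogate and its risk
$$\phi(s,g)=\|s-\Psi(g)\|_2^2,\qquad\Phi(f)=\mathbb E\,\phi(f(X),g),\qquad\Phi^\star=\inf_f\Phi(f).$$
The choice $\Psi(g)=g/\|g\|_w$ is the consistent least squares loss of [13]. As in [12], we allow more than $m$ outputs and a decoder $s\mapsto\pi_s$ other than sorting. We use two feature maps.

(a) *All discounts.* $\Psi$ stacks the $18+\lfloor\log m\rfloor$ vectors inside the expectations in (2). The decoder replaces negative entries of $s$ by zero and returns the merged ranking. Set $\rho=2500\lceil m^{1/5}\rceil$ and $C=2m$.

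(b) *Standard cutoffs, grades up to $\Gamma$.* $\Psi$ stacks $g/\|g\|_w$ over the $m$ cutoffs. The decoder projects $s$ onto the convex hull of the finite range of $\Psi$. The projection equals $\mathbb E_{\eta'}\Psi$ for some $\eta'$, and the decoder returns a ranking that is $\rho$-optimal for $\eta'$. Here $\rho=\rho^{\rm cut}_{m,\Gamma}$ and $C=2\sqrt m$. We make no efficiency claim for this decoder.

**Theorem 9.** *In either case, every $f$ satisfies, for all discounts in the family,*
$$\frac1\rho\,\mathbb E\,V_w^\star(\eta_X)-\mathbb E\,V_w(\pi_{f(X)};\eta_X)\le C\sqrt{\Phi(f)-\Phi^\star}.$$

*Proof.* Let $\delta(X)=\|f(X)-\mathbb E[\Psi(g)\mid X]\|_2$, so that $\Phi(f)-\Phi^\star=\mathbb E\,\delta^2$. By Jensen's inequality it suffices to show $V_w^\star/\rho-V_w(\pi)\le C\delta$ for each query.

In case (a), clipping does not increase any entrywise error, so Theorem 6 applies with $\varepsilon=\delta$. In case (b), projection does not increase the Euclidean error. By Lemma 1 and Cauchy–Schwarz, the values of any ranking under $\eta_X$ and $\eta'$ differ by at most $\sqrt m\,\delta$. Apply this to the decoded ranking and to an optimal one. $\square$

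By Theorems 2 and 8, no surrogate with a deterministic decoder can improve the order of $\rho$.

## References

[1] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. In *STOC*, 1994.

[2] D. Buffoni, C. Calauzènes, P. Gallinari, and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. In *ICML*, 2011.

[3] C. Calauzènes and N. Usunier. On ranking via sorting by estimated expected utility. In *NeurIPS*, 2020.

[4] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[5] M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News*, 37(4), 2006.

[6] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44, 2006.

[7] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

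[8] O. Jeunen, I. Potapov, and A. Ustimenko. On (normalised) discounted cumulative gain as an off-policy evaluation metric for top-$n$ recommendation. arXiv:2307.15053.

[9] K. Järvelin and J. Kekäläinen. IR evaluation methods for retrieving highly relevant documents. In *SIGIR*, 2000.

[10] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

[11] Y. Pu, D. Lian, and E. Chen. Beyond surrogates: a quantitative analysis for inter-metric relationships. arXiv:2603.07671.

[12] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

[13] P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. In *AISTATS*, 2011.

[14] Y. Wang, L. Wang, Y. Li, D. He, T.-Y. Liu, and W. Chen. A theoretical analysis of NDCG type ranking measures. arXiv:1304.6480.

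# Supplementary Material

## Proofs

### Proof of Lemma 3

Let $q=m^{1/n}$. Extend $W$ piecewise linearly to $[0,m]$ with $W(0)=0$. It is nondecreasing and concave. Put $t=1/W(q)\le1$ and
$$f(x)=\log_q\big(tW(q^x)\big),\qquad x\in[0,n].$$
Then $f(1)=0$, $f$ is nondecreasing, and $f(x)-x$ is nonincreasing.

We choose integers $b_i$ with $b_i\le f(i)\le b_i+1$. Start with $b_1=b_2=0$. Since $f(i+1)\in[b_i,b_i+2]$, we can take $b_{i+1}\in\{b_i,b_i+1\}$. There are $2^{n-2}$ possible sequences.

Let $b(x)$ interpolate the sequence linearly on $[1,n]$, and let $b(x)=-1$ on $[0,1)$. On each $[i,i+1]$ with $i\ge1$, the function $f-b$ is monotone and its endpoint values lie in $[0,1]$. On $[0,1)$ we have $-1\le f\le0$. So $b\le f\le b+1$ everywhere.

It follows that $\bar W(k)=q^{b(\log_qk)+1}$ satisfies $tW(k)\le\bar W(k)\le qtW(k)$ for $k\in[m]$. The function
$$N(g)=\sum_k\bar W(k)(g_k^*-g_{k+1}^*)$$
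depends only on the sequence, and by (1) it satisfies the stated bounds. Taking reciprocals and expectations gives $tv\le u^w\le qtv$ for $v=\mathbb E[g/N(g)]$. If $\pi$ sorts $v$, then
$$\|u^w\|_w\le qt\|v\|_w=qtD_w(\pi,v)\le qD_w(\pi,u^w).\qquad\square$$

### Proof of Theorem 6

Fix $w$, and write $u=u^w$, $T=W(m)$, $V=V_w(\pi)$ and $V^+=V+2m\varepsilon$. Hats denote the vectors from which $\pi$ was built.

*Step 1: reduction to the largest entry.* By Lemma 3 there are $v=v^l$ and $t\le1$ with $tv\le u\le Rtv$. Let $b_1,b_2,\dots$ be the documents in decreasing order of $\hat v$. Then $\pi(b_j)\le16j$, so
$$V\ge\sum_jw_{16j}u_{b_j}.\tag{3}$$
Also $u_{b_j}\ge t(v_j^*-2\varepsilon)\ge u_j^*/R-2\varepsilon$. Hence $\sum_jw_{16j}u_j^*\le RV^+$. Grouping the positions $16j,\dots,16j+15$ gives
$$V_w^\star\le15u_1^*+16\sum_jw_{16j}u_j^*\le15u_1^*+16RV^+.$$
It therefore suffices to prove $u_1^*\le160RV^+$.

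*Step 2: discounts that decay slowly.* Let $b_J$ be a document maximizing $u$. For $j<J$ we have
$$u_{b_j}\ge t(v_{b_J}-2\varepsilon)\ge u_1^*/R-2\varepsilon .$$
Moreover $w_{16J}\ge\frac1R\sum_{J\le j\le R}w_{16j}$. So (3) gives
$$V^+\ge\frac{u_1^*}R\sum_{j<J}w_{16j}+w_{16J}u_1^*\ge\frac{u_1^*}R\sum_{j\le R}w_{16j}.$$
If the last sum is at least 1, we are done. Otherwise $W(R)\le15+16\sum_{j\le R}w_{16j}\le31$, which we assume from now on.

*Step 3: the chance value.* Suppose $2^{i+4}\le T$. The elements of $S_l$ are among the first $2^{l+2}-2$ entries of the list $S_0,S_1,\dots$. They therefore lie in the first $2^{l+3}$ positions of $\pi$.

For $2^{i+3}\le k\le m$, take $l=\lfloor\log k\rfloor-3\ge i$. Lemma 5 gives $\hat y^i(\pi^{-1}[k])\ge k\|\hat y^i\|_1/(16m)$. Also
$$\sum_{k\ge2^{i+3}}kc_k\ge T-2^{i+3}\ge T/2 .$$
By (1), $D_w(\pi,\hat y^i)\ge T\|\hat y^i\|_1/(32m)$. Replacing $\hat y^i$ by $y^i$ changes each side by at most $T\varepsilon$. Hence
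$$\|y^i\|_1\le\frac{32m}T D_w(\pi,y^i)+64m\varepsilon.\tag{4}$$

*Step 4: the top document.* Let $a=\pi^{-1}(1)$ and $\Lambda=\sup_{g'}H(g')/\|g'\|_w\le R$. Then $u\le\Lambda z$, so
$$u_1^*\le\Lambda z_a+2R\varepsilon .$$
Write $\tau(g)=T\|g\|_1/m$. Lemma 4 and $W(R)\le31$ give, for every $g$,
$$\frac\Lambda{H(g)}\le\frac{R\,(32+\tau(g))}{\|g\|_w}.\tag{5}$$

If $T<16$, let $\mathcal E$ be the empty event. Otherwise choose $i\ge0$ with $2^{i+4}\le T<2^{i+5}$, and let $\mathcal E=\{\|g\|_1\ge m/2^i\}$. Outside $\mathcal E$ we have $\tau<32$. So (5) gives
$$\Lambda\,\mathbb E\big[\mathbf 1_{\mathcal E^c}\,g_a/H(g)\big]\le64Ru_a\le64RV.$$
On $\mathcal E$ we have $\tau\ge16$, so $32+\tau\le3\tau$. Then (5) gives $\Lambda y^i\le(3RT/m)\,u$. Using $g_a\le1$ and (4),
$$\Lambda\,\mathbb E\big[\mathbf 1_{\mathcal E}\,g_a/H(g)\big]\le\Lambda\|y^i\|_1\le96RV+64mR\varepsilon .$$
Adding the two parts yields $u_1^*\le160RV+(64m+2)R\varepsilon\le160RV^+$. $\square$

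### Proof of Theorem 7

*Upper bounds.* For $K$ rankings, apply Lemma 3 with $n=\lfloor\log K\rfloor+2$. A uniformly random choice among the rankings of Lemma 3 achieves the factor $2^{n-2}m^{1/n}$. For $n=\lceil\sqrt{\log m}\rceil+1$, this is at most $2^{2\sqrt{\log m}}$.

*A hard distribution.* Take integers $n\ge1$, $q\ge2$ and $M\ge1$ with
$$m\ge2q^{n+2},\qquad M\le\min\big(q,\lceil2^n/(n+1)^3\rceil\big).$$
Consider the $2^n$ paths $p:\{0,\dots,n\}\to\mathbb Z$ with $p(0)=0$ and increments in $\{0,1\}$. The pair $(p(n),\sum_ip(i))$ takes at most $(n+1)^3$ values. We can therefore choose $M$ paths on which it is constant. For any two distinct chosen paths $p,p'$, there is an $i$ with $p'(i)\ge p(i)+1$.

Let block 0 be $[q]$, and let block $i$ be $\{q^i+1,\dots,q^{i+1}\}$ for $1\le i\le n$. For $j$ in block $i$ put
$$x_j^p=q^{p(i)-i},\qquad w_j^p=q^{-p(i)-1},$$
except that $w_1^p=1$. Both vectors vanish beyond $q^{n+1}$. They are nonincreasing, with $x_1^p=1$ and $w_2^p=1/q$.

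Summing block by block gives
$$\|x^p\|_{w^p}\le n+2,\qquad\|w^p\|_1\le(n+2)q^{n-p(n)},\qquad\|x^p\|_1\le(n+1)q^{p(n)+1}.$$
For $p'\ne p$, choose $i$ with $p'(i)\ge p(i)+1$. Each of the first $q^{i+1}$ products $w_j^px_j^{p'}$ is at least $q^{-i}$. Hence $\|x^{p'}\|_{w^p}\ge q$.

Name $M$ documents after the chosen paths. The others form a pool of size at least $q^{n+2}$. For each $p$, with weight 1, give document $p$ gain 1 and assign the remaining nonzero entries of $x^p$ to distinct, uniformly random pool documents. All other gains are zero.

Fix $p$ and let $u=u^{w^p}$. Then $V_{w^p}^\star\ge u_p\ge1/(n+2)$. Each other named document has $u_{p'}\le1/q$. Together they contribute at most $(1+M/q)/q\le2/q$ to any ranking. Each pool entry of $u$ is at most
$$(1+M/q)\,(n+1)\,q^{p(n)+1}/q^{n+2},$$
so the pool contributes at most $2(n+2)^2/q$. Finally, document $p$ receives discount at most $1/q$ unless it is first. Therefore every $\pi$ satisfies
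$$\frac{V_{w^p}(\pi)}{V_{w^p}^\star}\le\mathbf 1\{\pi(p)=1\}+\frac{3(n+2)^3}q.\tag{6}$$

*Lower bounds.* For random rankings take $n=\lfloor\sqrt{\log m}\rfloor-1$, $q=2^n$ and $M=\lceil2^n/(n+1)^3\rceil$. Then $2q^{n+2}=2^{(n+1)^2}\le m$. Some named document is first with probability at most $1/M$. So (6) gives $\bar\rho_m\ge2^n/(4(n+2)^3)$.

For $K$ rankings take $n=n_K$, $M=K+1$ and $q=\lfloor(m/2)^{1/(n+2)}\rfloor$, which is at least $M$ for large $m$. Some named document is first in none of the rankings. So (6) gives $\rho_{m,K}\ge q/(3(n+2)^3)$. $\square$

### Proof of Theorem 8

Let $d_j=1/\log(1+j)$ and $B(k)=\sum_{j\le k}d_j$. Write $\|\cdot\|_{[k]}$, $u^k$ and $V_k$ for the norm, normalized mean and value at cutoff $k$. We have $\log(1+k)\le2\sqrt k$, and $d_j\le2d_k$ for $j\ge\sqrt k$. Hence
$$\sqrt k/2\le kd_k\le B(k)\le\sqrt k+2kd_k\le4kd_k.\tag{7}$$

**Upper bound.** As $k$ grows, $\|g\|_{[k]}$ is nondecreasing and the weighted average $\|g\|_{[k]}/B(k)$ is nonincreasing. So, for $\gamma\le k$,
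$$\frac\gamma k\,u^\gamma\le\frac{B(\gamma)}{B(k)}\,u^\gamma\le u^k\le u^\gamma.\tag{8}$$

Let $A=2^\lambda$. If $g$ has at most $k$ positive entries, then $\|g\|_{[k]}=\|g\|_{[m]}$. Otherwise $\|g\|_{[k]}\ge B(k)/2^\Gamma$, because positive rescaled gains are at least $2^{-\Gamma}$. For arbitrary gains we also have $\|g\|_{[k]}\ge1\ge B(k)/m$. Therefore
$$u^k\le u^m+\frac A{B(k)}\,u^1.\tag{9}$$

Fix an integer $\nu\ge1$, and put
$$\theta=2^{-1/\nu}\le1-\frac1{2\nu},\qquad C=8\nu+1,\qquad L=\lfloor\nu\log(2\nu A)\rfloor+2 .$$

*Step 1: few sets serve all cutoffs.* We claim that for each $j\in[m]$ there is a set $U_j$ with
$$|U_j|\le Lj,\qquad u^k(U_j)\ge\theta\|u^k\|_{(j)}\quad\text{for all }k.$$
Put $\beta_k=B(k)\|u^k\|_{(j)}/\|u^1\|_{(j)}$, which is at least 1 by (8).

If $\beta_k\ge2\nu A$, then (9) gives $\|u^m\|_{(j)}\ge\theta\|u^k\|_{(j)}$. Since $u^k\ge u^m$, the top $j$ documents of $u^m$ serve all such $k$.

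Group the remaining cutoffs by $\lfloor\nu\log\beta_k\rfloor$. There are at most $L-1$ groups. Let $k'$ be the least cutoff in a group, and let $S$ be the top $j$ documents of $u^{k'}$. For each $k$ in the group,
$$B(k)u^k(S)\ge B(k')\|u^{k'}\|_{(j)}\ge\theta B(k)\|u^k\|_{(j)}.$$
The union of these at most $L$ sets proves the claim.

*Step 2: the ranking.* We concatenate sets of geometrically growing size, a standard device [1, 5]. Let
$$I=\{\lceil2^{i/\nu}\rceil:i\ge0\}\cap[m].$$
For every $k\in[m]$, the set $I$ meets $[\theta k,k]$. The elements of $I$ that are at most $x$ sum to at most $2x/(1-\theta)\le4\nu x$.

For $\gamma\in I$, give $U_\gamma$ the key $L\gamma$. Let $U_\gamma'$ be the top $\lfloor\gamma/C\rfloor$ documents of $u^\gamma$, and give it the key $\gamma/C$. The ranking $\pi$ starts with a document maximizing $u^1$. It then lists these sets by increasing key, skipping repeats, and ends with any remaining documents.

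The sets with key at most $x$ have total size at most $8\nu x$. A nonempty set has key $x\ge1$, so it ends by position $1+8\nu x\le Cx$. Thus $U_\gamma$ lies in the first $CL\gamma$ positions and $U'_\gamma$ lies in the first $\gamma$ positions.

*Step 3: its value.* If $k<2C$, then (8) gives $V_k^\star\le k\|u^1\|_\infty\le k^2V_k(\pi)$.

Let $k\ge2C$ and $u=u^k$. Choose $\gamma\in I\cap[\theta k,k]$ and put $n=\lfloor\gamma/C\rfloor\ge k/(4C)$. Let $P(x)$ be the sum of $u$ over documents in positions at most $x$.

Fix $j\le n$. The set $U'_\gamma$ and (8) give $P(k)\ge\theta\|u\|_{(j)}$. The set $U_{j'}$, for $j'\in I\cap[\theta j,j]$, gives $P(CLj)\ge\theta^2\|u\|_{(j)}$. So the nondecreasing sequence $t_j=\min(CLj,k)$ satisfies $P(t_j)\ge\theta^2\|u\|_{(j)}$. By (1),
$$V_k(\pi)=\sum_xc_xP(x)\ge\theta^2\sum_xc_x\sum_{j\le n:\,t_j\le x}u_j^*=\theta^2\sum_{j\le n}d_{t_j}u_j^* .$$

Since $\log(1+CLj)\le\log(2CL)\log(1+j)$, we have
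$$\sum_{j\le x}d_{t_j}\ge\frac{B(x)}{\log(2CL)}\qquad\text{for }x\le n.$$
By (7), we also have $\sum_{j\le n}d_{t_j}\ge nd_k\ge B(k)/(16C)$. Summation by parts now gives
$$V_k^\star\le\theta^{-2}\max\big(\log(2CL),16C\big)\,V_k(\pi).$$

Combining the two ranges of $k$,
$$\rho^{\rm cut}_{m,\Gamma}\le\max\big(4C^2,\ 64C,\ 2^{2/\nu}\log(2CL)\big).$$
For fixed $\nu$ we have $\log(2CL)=\log\lambda+O(1)$. Taking $\nu=1$ proves the uniform bound. Letting $\lambda\to\infty$ and then $\nu\to\infty$ proves the asymptotic upper bound.

**Lower bound.** Now let $L$ be the largest power of two with $8L\log L\le\lambda$. Then $\log L\sim\log\lambda$ and $m\ge L^{8L}$. We may assume $L\ge4$.

For $s\in[L]$, let $k_s$ be the least $k$ with $B(k)\ge L^{2s}$. Then $B(k_s)\le L^{2s}+1$, and $k_s\le4L^{4s}$ by (7). Documents beyond the first $L$ form the pool.

For each $t\in[L]$, with weight $L^{-t}$, give document $t$ the grade $2t\log L\le\Gamma$ and give $k_L$ uniformly random pool documents the grade 1. All other grades are 0. After rescaling, the nonzero gains are 1 and $1/(L^{2t}-1)$. At cutoff $k_s$, this gain vector has norm
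$$1+\frac{B(k_s)-1}{L^{2t}-1}\ge\max\big(1,L^{2(s-t)}\big),$$
and the norm is at most 3 when $t=s$.

Hence $u=u^{k_s}$ satisfies $u_s\ge L^{-s}/3$ and $u_t\le L^{-s-|s-t|}$ for $t\in[L]$. The documents $t\ne s$ in $[L]$ contribute at most $4L^{-s-1}$ to any ranking. The pool contributes at most
$$B(k_s)\,\frac{k_L}{m-L}\le16L^{-2L}\le L^{-s-1}.$$
Since $V^\star_{k_s}\ge u_s$, every ranking satisfies
$$V_{k_s}(\pi)/V_{k_s}^\star\le d_{\pi(s)}+15/L.$$

The positions $\pi(1),\dots,\pi(L)$ are distinct. The average of the right side over $s$ is therefore at most
$$\frac{B(L)+15}L=\frac{1+o(1)}{\log L}.$$
This bound is preserved by averaging over a random $\pi$. So every ranking, deterministic or random, loses a factor of at least $(1-o(1))\log\lambda$ at some cutoff. $\square$
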